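# Query Lower Bounds for Quantum Interior Point Methods That Track the Central Path over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

### Article Outline

Introduction · Preliminaries · Path Following over Symmetric Cones · Technical Results · A Lower Bound for QIPMs over Symmetric Cones · Conclusion · References

**Keywords**

Interior point method · Symmetric conic optimization · Quantum query complexity · Central path · Block-encoding · Matrix-vector products

**MSC Codes**

90C51, 90C25, 68Q12, 68Q17

## Introduction

This article concerns the number of queries needed to follow the central path of a symmetric conic optimization (SCO) problem. Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ of dimension $n$ and rank $r$. A surjective linear map $A:\mathcal J\to\mathbb R^m$ and vectors $b\in\mathbb R^m$, $c\in\mathcal J$ determine the pair

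$$\min_x\{\langle c,x\rangle : Ax=b,\ x\in\mathcal K\},\tag{P}$$

$$\max_{(y,s)}\{b^\top y : A^\top y+s=c,\ s\in\mathcal K\}.\tag{D}$$

Linear optimization (LO), second-order conic optimization, and semidefinite optimization are special cases.

Quantum interior point methods (QIPMs) originate with Kerenidis and Prakash [15]. They obtain each Newton step from a quantum linear systems algorithm (QLSA) followed by tomography. Augustino et al. [3] kept the iterates exactly feasible by writing the step in bases of the nullspace and row space of $A$. Augustino and Terlaky [4] carried this over to symmetric cones. Corollary 2 in [4] states a cost of

$$\sqrt r\,(m+n)\,\kappa\cdot\operatorname{polylog}(n,\kappa,1/\epsilon)\tag{1}$$

accesses to quantum random access memory (QRAM), where $\kappa$ bounds the condition numbers of the Newton systems and $\epsilon$ is the final value of the central path parameter. Each iteration also uses polylogarithmically many classical matrix-vector products for iterative refinement. A count of order $n^{1.5}$ times a condition number is likewise reported for the later LO method in [16].

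Each factor of (1) has a known lower bound in isolation. The dependence of QLSAs on $\kappa$ was addressed by Harrow et al. [14], and the dependence of tomography on the dimension by van Apeldoorn et al. [20]. Redundant Klee-Minty cubes force nearly $\sqrt r$ iterations of certain path-following methods [11, 17]. For a single linear system, Dereziński et al. [10] proved that $\Omega(\kappa\log(1/\epsilon))$ classical matrix-vector products are needed. Nearly linear lower bounds for quantum matrix-vector queries and oracle convex optimization are given in [2, 7], and practical lower bounds for hybrid QIPMs are studied in [5].

These results do not imply that the three factors must be multiplied. The Newton systems along a central path share their data and vary slowly. One could therefore hope to recycle earlier solutions, extrapolate the path, or replace most of the tomography by exact classical products.

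It is shown here that, in the worst case, such devices save only logarithmic factors. The task is to *track* the central path, that is, to output classical, dual feasible, approximately centered points while the path parameter falls from $1$ to $1/2$. Every feasible short-step method does this, as does every method that moves along a curve in the Frobenius neighborhood. Time and memory are unrestricted. For every symmetric cone of sufficiently large rank, and for $\kappa$ above a polylogarithmic threshold, the following hold.

1. An algorithm that uses black-box block-encodings of the data and $\widetilde{\mathcal O}(\sqrt r)$ exact classical products needs $\widetilde\Omega(\sqrt r\,n\,\kappa)$ block-encoding calls. This matches (1) in $r$, $n$, and $\kappa$ simultaneously.
2. With the same number of products and an *arbitrary* QRAM data structure with polylogarithmic address and word lengths, built at no cost, $\widetilde\Omega(\sqrt r\,n)$ accesses are needed. This matches (1) when $\kappa$ is polylogarithmic.
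3. A classical randomized algorithm that uses only matrix-vector products needs $\widetilde\Omega(\min\{\sqrt r\,\kappa,\ n\})$ of them.

All three follow from one trade-off, Theorem 1, which also covers larger product budgets and wider neighborhoods. The bounds concern tracking. They do not apply to algorithms that may abandon the path and report only a final point. The comparison is with (1) as stated in [4], and no result of [4] is used in the proofs.

Several ideas are borrowed. Steering a central path by repeated inequalities comes from [11, 17]. Conditioning a Gaussian matrix on adaptive products, and bounding likelihood ratios of transcripts, follow [6, 19]. The truncation of weak oracle calls goes back to [8] and was used for tomography lower bounds in [13]. Replacing quantum information by a guess, and then applying an exponentially small success bound, appears in [1].

Section "Preliminaries" fixes the notation and the access model, and section "Path Following over Symmetric Cones" defines the task. Section "Technical Results" develops three independent ingredients. They are assembled in section "A Lower Bound for QIPMs over Symmetric Cones."

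## Preliminaries

### Asymptotic Notation

The symbols $C,C_0,C_1,\dots$ denote absolute constants that are at least $1$. The unnumbered $C$ may change between occurrences. Constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise, and a tilde hides powers of $\log n$. For a matrix $X$, the operator norm is $\|X\|$ and the $k$th largest singular value is $\sigma_k(X)$.

### Euclidean Jordan Algebras

The algebra $\mathcal J$ has identity $e$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. The norms $\|x\|_F$ and $\|x\|_2$ are the Euclidean and maximum norms of the vector of eigenvalues $\lambda_i(x)$. Multiplication by $x$ is written $L(x)$, and $Q_x=2L(x)^2-L(x^2)$. The following standard facts are used [12, 18].

- The eigenvalues of $L(x)$ have the form $(\lambda_i+\lambda_j)/2$, and those of $Q_x$ have the form $\lambda_i\lambda_j$.
- For $p\in\operatorname{int}\mathcal K$, the map $Q_p$ preserves $\mathcal K$, its inverse is $Q_{p^{-1}}$, $Q_pe=p^2$, and $\det(Q_ps)=\det(p)^2\det(s)$.
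- For interior $x,s,p$, the spectrum of $Q_{x^{1/2}}s$ does not change when $(x,s)$ is replaced by $(Q_px,Q_{p^{-1}}s)$.
- A Jordan frame gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. Restricting both indices to a subset gives a subalgebra.

Let $\psi(\lambda)=\lambda-1-\log\lambda$. For an interior element $x$, set $\Psi(x)=\sum_i\psi(\lambda_i(x))\ge0$. The same notation is used in subalgebras and for positive vectors.

**Lemma 1** *Let $e+v\in\operatorname{int}\mathcal K$ and $\Psi=\Psi(e+v)$.*

*(a) If $\|v\|_2<1$, then $\Psi\le\|v\|_F^2/(2(1-\|v\|_2))$.*

*(b) $\|v\|_F\le2\Psi+\sqrt{2\Psi}$.*

*(c) If $\Psi\le1/2$, then the eigenvalues of $e+v$ lie in $[1/4,3]$.*

***Proof*** The identity $\psi(1+z)=z^2\int_0^1t(1+tz)^{-1}dt$ gives (a). It also gives $\Psi\ge\|v\|_F^2/(2(1+\|v\|_F))$, which implies (b). Part (c) holds because $\psi(1/4)$ and $\psi(3)$ exceed $1/2$. □

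### Gaussian Matrices

A matrix is *Gaussian* if its entries are independent standard normal variables. Two facts from [9] are needed. A Gaussian $k\times l$ matrix $Y$ with $k\ge l$ satisfies

$$\sqrt k-\sqrt l\le\mathbb E\,\sigma_l(Y),\qquad \mathbb E\,\sigma_1(Y)\le\sqrt k+\sqrt l.\tag{2}$$

Moreover, let $\Phi$ be $1$-Lipschitz in the Frobenius norm. Then, for $z\ge0$ and either sign,

$$\Pr[\pm(\Phi(Y)-\mathbb E\,\Phi(Y))\ge z]\le\exp(-z^2/2).\tag{3}$$

### Accessing the Problem Data

As in [4], an instance includes a matrix $B$ whose columns form a basis of $\operatorname{Null}(A)$.

A *hybrid algorithm* is a classical computer with exact real arithmetic that controls a quantum computer and may measure it at any time. Its running time and memory are finite but otherwise unrestricted. It is given $\mathcal K$, $b$, $c$, $\|A\|$, $\|B\|$, and a starting point. All further information comes from three kinds of calls, which may be interleaved adaptively.

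- **Classical products.** At most $N_C$ times, it receives the exact product of $A$, $A^\top$, $B$, or $B^\top$ with a classical vector of its choice.
- **Block-encodings.** At most $N_B$ times, it applies an exact block-encoding of $A/(2\|A\|)$ or $B/(2\|B\|)$, possibly inverted or controlled. These are black boxes, so the algorithm must work for every valid choice of the unitaries.
- **QRAM accesses.** At most $N_R$ times, it applies a unitary on at most $q$ qubits that depends on $(A,B)$ in any way the designer chooses. This includes an access to any precomputed table whose address and word together occupy $q$ qubits.

It is assumed that $q\ge\log_2n+5$. Reading memory that the algorithm has written itself is free.

## Path Following over Symmetric Cones

### The Central Path and Its Neighborhoods

For an interior feasible point $(x,y,s)$, let $\mu(x,s)=\langle x,s\rangle/r$. The Frobenius neighborhood $\mathcal N_F(\gamma)$ consists of the interior feasible points satisfying

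$$\|Q_{x^{1/2}}s-\mu(x,s)e\|_F\le\gamma\,\mu(x,s).$$

Only the dual iterates matter for the lower bound, so a weaker notion of proximity suffices. The dual central point with parameter $\mu=1/t$ minimizes

$$f_t(y)=-t\,b^\top y-\log\det(c-A^\top y)$$

over the strictly feasible $y$.

**Definition 1** A strictly feasible $y$ is *$\theta$-centered at $\mu$* if $f_{1/\mu}(y)-\min f_{1/\mu}\le\theta$. An algorithm *$\theta$-tracks* the central path if, with probability at least $2/3$, its classical output determines a $\theta$-centered point for every $\mu\in[1/2,1]$, without further calls.

**Lemma 2** *Let $(x,y,s)$ be interior feasible, $\mu'=\mu(x,s)$, and $v=Q_{x^{1/2}}s/\mu'-e$. If $\|v\|_2\le1/2$ and $|\mu'/\mu-1|\le1/2$, then $y$ is $\theta$-centered at $\mu$ with*

$$\theta=\|v\|_F^2+r(\mu'/\mu-1)^2 .$$

***Proof*** Put $t=1/\mu$. Every strictly feasible $(y',s')$ satisfies $b^\top y'=\langle x,c-s'\rangle$. Hence $f_t(y')-\Psi(tQ_{x^{1/2}}s')$ does not depend on $y'$. Since $\Psi\ge0$ and $\operatorname{tr}v=0$,

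$$f_t(y)-\min f_t\le\Psi\big(\tfrac{\mu'}{\mu}(e+v)\big)=\Psi(e+v)+r\,\psi(\mu'/\mu).$$

Lemma 1(a) bounds both terms. □

Consequently, a method whose iterates lie in $\mathcal N_F(1/2)$ and satisfy $\mu_{k+1}\ge(1-\delta/\sqrt r)\mu_k$, with $\delta\le\sqrt r/2$, tracks the path with $\theta=1/4+\delta^2$. For each $\mu$, it suffices to report the first iterate with $\mu_k\le\mu$. A method that moves along a continuous curve inside $\mathcal N_F(1/2)$ tracks the path with $\theta=1/4$, whatever the lengths and shapes of its steps.

### The Newton Linear System

The orthogonal subspace system of [4] has the coefficient matrix

$$M(x,s)=\big[\,L(Q_{p^{-1}}s)Q_pB\quad -L(Q_px)Q_{p^{-1}}A^\top\,\big].$$

The running time analysis there uses the Nesterov-Todd scaling, for which $Q_px=Q_{p^{-1}}s=:v$. In that case,

$$M(x,s)=L(v)\,\big[\,Q_pB\quad -Q_{p^{-1}}A^\top\,\big],\tag{4}$$

and the two blocks in brackets have orthogonal ranges.

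**Definition 2** The class $\mathcal I(\mathcal K,\kappa)$ consists of the instances over $\mathcal K$ with the following properties.

- The starting point is the exact central point with $\mu=1$.
- The condition numbers of $A$ and $B$ are at most $\kappa$.
- The condition number of (4) is at most $\kappa$ at every point of $\mathcal N_F(1/2)$ with $\mu(x,s)\in[1/2,1]$.

The method of [4] fits the access model. It computes the scaling from its classical iterates, assembles (4) from block-encodings of $A$ and $B$, and uses classical products for residuals and updates. For $\epsilon=1/2$ and $\kappa$ polynomially bounded in $n$, its stated costs correspond to $N_C=\widetilde{\mathcal O}(\sqrt r)$, $N_B=\widetilde{\mathcal O}(\sqrt r\,n\kappa)$, and $N_R=0$.

## Technical Results

Three ingredients are established in this section. The first is a central path that moves in many independent directions while its slacks remain comparable. The second is a linear algebra problem that few classical products can solve only with exponentially small probability. The third removes quantum calls at a controlled cost in success probability.

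### A Central Path with Many Independent Directions

Let $h\ge8$, $H=2^h$, and $g=2(1+1/h)$. Consider the complete binary tree with root $o$ and $H$ leaves. Define

$$w_0=1,\qquad w_{k+1}=\left\lceil\frac{2g\,w_k}{1-2/h}\right\rceil,\qquad w_*=64h^2w_h .$$

A node $\nu\ne o$ at height $k$ above the leaves has weight $w_\nu=w_k$. Every node has a variable $u_\nu$, and every non-root node has a second variable $v_\nu$. If $\nu'$ is the parent of $\nu$, put

$$\xi_\nu=u_\nu-g\,(u_{\nu'}\pm\tfrac12),$$

with the plus sign for a left child and the minus sign for a right child. The *tree problem* is the LO problem

$$\min\ \ h^2\sum_{\nu\ne o}w_\nu v_\nu-\frac{w_*}{8}u_o\quad\text{s.t.}\quad v_\nu\pm\xi_\nu\ge0,\ \ 2\pm u_\nu\ge0\ \ (\nu\neq o),\quad 6-u_o\ge0.\tag{5}$$

The four inequalities of node $\nu$ are each repeated $w_\nu$ times, and the last inequality is repeated $w_*$ times. Informally, each child magnifies one half of the range of its parent and is clipped to $[-2,2]$.

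Let $\varrho=2g/(1-2/h)=4(1+\mathcal O(1/h))$. Since $w_{k+1}+1\le\varrho(w_k+1)$, the weights satisfy $4^k\le w_k\le2\varrho^k=\mathcal O(4^k)$ for $k\le h$. The number of inequalities is therefore

$$r_0=\Theta(h^24^h).\tag{6}$$

The problem is strictly feasible and has bounded level sets, so it has a smooth central path. Let $\hat s(t)\in\mathbb R^{r_0}$ be the central slack vector at $\mu=1/t$. Let $u(t)\in\mathbb R^H$ list the corresponding leaf variables from left to right.

**Lemma 3** *For $t\in[1,2]$, all entries of $\hat s(t)$ lie in $[1/(5h^2),25]$. Moreover, there are times $1=t_0<\dots<t_H=2$ such that $u_j(t_{j-1})\le-1$ and $u_j(t_j)\ge1$ for every leaf $j$.*

***Proof*** Put $\varphi_\nu=(v_\nu-\xi_\nu)^{-1}-(v_\nu+\xi_\nu)^{-1}$. The barrier function is stationary when

$$\frac1{v_\nu-\xi_\nu}+\frac1{v_\nu+\xi_\nu}=th^2,\tag{7}$$

$$w_\nu\Big(\varphi_\nu+\frac1{2-u_\nu}-\frac1{2+u_\nu}\Big)=g\sum_{\chi}w_\chi\varphi_\chi,\qquad w_*\Big(\frac1{6-u_o}-\frac t8\Big)=g\sum_\chi w_\chi\varphi_\chi ,$$

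where each sum runs over the children of the node concerned. Equation (7) gives $|\varphi_\chi|<th^2$. By the choice of the weights,

$$\Big|\varphi_\nu+\frac1{2-u_\nu}-\frac1{2+u_\nu}\Big|\le th^2-2th,\qquad\Big|\frac1{6-u_o}-\frac t8\Big|\le\frac t{64}.\tag{8}$$

The second inequality yields $u_o(1)\le-1$, $u_o(2)\ge1$, and $|u_o|\le4$ throughout $[1,2]$.

By (7), both slacks $v_\nu\pm\xi_\nu$ exceed $1/(2h^2)$, and the smaller one is at most $2/h^2$. Since $|\xi_\nu|\le2+4.5g\le12.2$, the larger one is at most $25$. The first inequality in (8) gives $1/(2-|u_\nu|)\le4h^2+1/2$. This proves the slack bounds.

Suppose now that $u_\nu\le1$. Then $(2-u_\nu)^{-1}-(2+u_\nu)^{-1}\le2/3\le th$, so (8) gives $\varphi_\nu\ge-th^2+th$. Adding (7) shows that $v_\nu-\xi_\nu\le2/h$. As $v_\nu+\xi_\nu>0$, it follows that $\xi_\nu>-1/h$. Because $g/2=1+1/h$, this and the symmetric argument prove

$$u_{\nu'}\pm\tfrac12\ge\tfrac12\ \Rightarrow\ u_\nu>1,\qquad u_{\nu'}\pm\tfrac12\le-\tfrac12\ \Rightarrow\ u_\nu<-1,\tag{9}$$

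where the sign is the one in $\xi_\nu$.

Call $[t',t'']$ a *window* of a node if its variable $u$ is at most $-1$ at $t'$ and at least $1$ at $t''$. The root has the window $[1,2]$. Split a window of any internal node at a time when its variable vanishes. By (9), the first part is a window of the left child and the second is a window of the right child. Induction down the tree completes the proof. □

The next result extracts from the leaves a signal of small norm and large rank.

**Lemma 4** *For all sufficiently large $h$, there are an even integer $K=\Theta(H/h^2)$ and a matrix $S\in\mathbb R^{K\times H}$ with $\|S\|\le1$ such that $a(t)=S(u(t)-u(1))$ satisfies $a(2)=0$,*

$$\|a(t)\|\le C_1h^3\quad(1\le t\le2),\qquad\text{and}\qquad\sigma_K\big([\,a(t_1)\ \cdots\ a(t_H)\,]\big)\ge\tfrac12 .$$

***Proof*** Divisions of vectors are entrywise. The vector $\hat x=1/(t\hat s)$ is the primal central point, so the derivatives $\hat x'$ and $\hat s'$ are orthogonal. The vectors $\hat x'/\hat x$ and $\hat s'/\hat s$ are then orthogonal as well, and every entry of their sum is $-1/t$. Hence $\|\hat s'/\hat s\|\le\sqrt{r_0}$. The slacks $2+u_j$ are at most $4$, so (6) gives

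$$\|u'(t)\|\le4\sqrt{r_0}\le ChH.\tag{10}$$

Let $\Delta\in\mathbb R^{H\times H}$ have the columns $u(t_j)-u(t_{j-1})$. Its diagonal entries are at least $2$, and its column norms sum to at most $ChH$. The $H/2$ shortest columns thus have norm $\mathcal O(h)$. The principal submatrix $\Delta'$ on their indices has trace at least $H$ and satisfies $\|\Delta'\|_F^2=\mathcal O(h^2H)$. If exactly $k$ of its singular values are at least $1$, then

$$H\le\operatorname{tr}\Delta'\le\sum_i\sigma_i(\Delta')\le H/2+\sqrt k\,\|\Delta'\|_F .$$

Therefore $k=\Omega(H/h^2)$, and an even $K=\Theta(H/h^2)$ can be chosen with $\sigma_{2K}(\Delta)\ge1$.

Let $\Pi$ project onto the orthogonal complement of the $K$ vectors $u(1+i/K)-u(1)$, $i=1,\dots,K$. Each $t\in[1,2]$ is within $1/K$ of some $1+i/K$, so (10) gives

$$\|\Pi(u(t)-u(1))\|\le ChH/K=\mathcal O(h^3).$$

Since $\Delta-\Pi\Delta$ has rank at most $K$, also $\sigma_K(\Pi\Delta)\ge1$. Take $S=U^\top\Pi$, where $U$ holds the top $K$ left singular vectors of $\Pi\Delta$. Then $a(2)=0$ and $\sigma_K(S\Delta)\ge1$. Finally, $a(t_0)=0$, so $S\Delta$ equals $[\,a(t_1)\cdots a(t_H)\,]$ times a difference matrix of norm at most $2$. □

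### Finding Null Vectors by Matrix-Vector Products

Let $K$ be even and let $G_1,\dots,G_N\in\mathbb R^{(d-4K)\times d}$. Matrices $Z_1,\dots,Z_N\in\mathbb R^{d\times K/2}$ are said to *solve the null vector problem* if the first $K$ rows of each $Z_i$ form one common matrix $V$ with orthonormal columns, and

$$\sum_{i=1}^N\|G_iZ_i\|_F^2\le NK^2/8.\tag{11}$$

**Lemma 5** *Let $G_1,\dots,G_N$ be independent and Gaussian, and let $d\ge3200(T+K)$. Consider a classical randomized algorithm that, for each $i$, makes at most $T$ adaptive products with $G_i$ or $G_i^\top$. It solves the null vector problem with probability at most $\exp(-NK^2/64)$.*

***Proof*** The transcript is compared with one generated by taller matrices, for which a solution is very unlikely to exist. Let the algorithm finish by querying the columns of each $Z_i$. It then makes at most $T'=T+K/2\le d/3200$ queries to each matrix, and success is determined by its random seed and the transcript.

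*The law of the transcript.* For each matrix $G=G_i$, maintain subspaces $\mathcal U\subset\mathbb R^d$ and $\mathcal P\subset\mathbb R^{d-4K}$, initially zero. They have two properties:

- $G\mathcal U\subset\mathcal P$, and $G^\top$ is known on $\mathcal P$. In particular, $G$ is known on $\mathcal U$.
- Given the history, the compression of $G$ to a map $\mathcal U^\perp\to\mathcal P^\perp$ is Gaussian, independently for different $i$.

By linearity, only two kinds of queries need to be handled.

*(i)* For a query $G^\top p$ with a unit vector $p\perp\mathcal P$, the answer is a standard Gaussian vector in $\mathcal U^\perp$. Add $p$ to $\mathcal P$.

*(ii)* For a query $Gu$ with a unit vector $u\perp\mathcal U$, the component of the answer in $\mathcal P$ is already known. The other component is $\chi p$, where $p$ is a uniform unit vector in $\mathcal P^\perp$ and $\chi^2$ is an independent chi-square variable with $k=d-4K-\dim\mathcal P$ degrees of freedom. Reveal $G^\top p$ as well. It equals $\chi u$ plus an independent standard Gaussian vector orthogonal to $\mathcal U$ and $u$. Add $u$ to $\mathcal U$ and $p$ to $\mathcal P$.

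Rotational invariance shows that both properties persist. Let $\mathbb P$ be the resulting law. Let $\mathbb P'$ be the law obtained by using $k+7K$ degrees of freedom in every step of type (ii), with no other change.

*Success is rare under $\mathbb P'$.* This law can be generated from independent Gaussian matrices $G_i'\in\mathbb R^{(d+3K)\times d}$. For each $G'=G'_i$, maintain a linear isometry $\iota:\mathcal P\to\mathbb R^{d+3K}$. In a step of type (i), choose for $\iota p$ any unit vector orthogonal to $\iota\mathcal P$, and report $G'^\top\iota p$. In a step of type (ii), write the component of $G'u$ orthogonal to $\iota\mathcal P$ as $\chi p'$ with $\|p'\|=1$. Draw a uniform unit vector $p\in\mathcal P^\perp$, set $\iota p=p'$, and report $\chi$, $p$, and $G'^\top p'$.

The two properties above now hold for $G'$ with the subspaces $\mathcal U$ and $\iota\mathcal P$, so the reported transcript has law $\mathbb P'$. The answer reconstructed for any $u\in\mathcal U$ has norm $\|G'u\|$. Success therefore implies (11) with $G_i'$ in place of $G_i$.

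The last $d-K$ columns of $G_i'$ almost surely have an orthogonal complement of dimension $4K$. Projecting the first $K$ columns onto an orthonormal basis of it gives a Gaussian matrix $Y_i\in\mathbb R^{4K\times K}$, and $\|G_i'Z_i\|_F\ge\|Y_iV\|_F$. Stack these matrices into $Y\in\mathbb R^{4NK\times K}$. Let $\Phi(Y)$ be the minimum of $\|YV\|_F$ over all $V$ with $K/2$ orthonormal columns. This function is $1$-Lipschitz, and (2) gives

$$\mathbb E\,\Phi(Y)\ge\sqrt{K/2}\,\big(\sqrt{4NK}-\sqrt K\big)\ge K\sqrt{N/2}.$$

Success requires $\Phi(Y)\le K\sqrt{N/8}$. By (3),

$$\mathbb P'(\text{success})\le\exp(-NK^2/16).\tag{12}$$

*Change of measure.* Let $\phi_k$ be the chi-square density with $k$ degrees of freedom, and put $j=7K$. At every step, $k-j\ge d-11K-T'\ge d/2$. Direct integration and the bound $(\log\Gamma)''(z)\le2/z$ for $z\ge1$ give

$$\int\frac{\phi_k^2}{\phi_{k+j}}=\frac{\Gamma(\frac{k+j}2)\,\Gamma(\frac{k-j}2)}{\Gamma(\frac k2)^2}\le\exp\Big(\frac{j^2}{k-j}\Big)\le\exp\Big(\frac{98K^2}{d}\Big).$$

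The likelihood ratio $d\mathbb P/d\mathbb P'$ is a product of at most $NT'$ factors $\phi_k/\phi_{k+j}$. Successive conditioning bounds its second moment under $\mathbb P'$ by $\exp(98NT'K^2/d)\le\exp(NK^2/32)$. The Cauchy-Schwarz inequality and (12) complete the proof. □

Null vectors of moderate norm do exist. Put $\ell=d/K$. Call $G\in\mathbb R^{(d-4K)\times d}$ *good* if $\|G\|\le3\sqrt d$ and every $a\in\mathbb R^K$ is the vector of first $K$ coordinates of some $z\in\operatorname{Null}(G)$ with $\|z\|\le6\sqrt\ell\,\|a\|$.

**Lemma 6** *If $K\ge8$ and $d\ge5K$, a Gaussian $G$ is good with probability at least $1/2$.*

***Proof*** The nullspace of $G$ is distributed as the range of a Gaussian $X\in\mathbb R^{d\times4K}$. Let $X_1$ consist of the first $K$ rows of $X$. By (2) and (3), the inequalities

$$\|G\|\le3\sqrt d,\qquad\|X\|\le3\sqrt d,\qquad\sigma_K(X_1)\ge\sqrt K/2$$

fail with total probability at most $2\exp(-d/2)+\exp(-K/8)\le1/2$. When they hold, take $z=XX_1^+a$, where $X_1^+$ is the pseudoinverse. □

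### Removing the Quantum Calls

**Lemma 7** *Consider a family of instances on which a hybrid algorithm succeeds with probability at least $2/3$. Suppose that its block-encoding calls are applications of a $q$-qubit unitary $O$ with $\|O-O_0\|\le\eta$, where $\eta>0$ and the unitary $O_0$ is the same for the whole family. Then some classical randomized algorithm, making at most $N_C$ products and no other calls, succeeds on each instance of the family with probability at least*

$$\tfrac14\exp\big(-Cq\,(N_R+\lceil\eta N_B\rceil)\big).$$

***Proof*** Make the algorithm stop before it exceeds any budget, and pad it so that it makes exactly $N_B$ block-encoding calls. The first step below is skipped if $N_B=0$.

Replace each block-encoding call independently by $O_0$ with probability $1/(1+\eta)$, and otherwise by a uniformly random $q$-qubit Pauli operator. Let $p'$ be the new success probability.

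To bound $p'$, fix the instance and defer all measurements. The classical data are functions of the instance and the measurement record. Thus the operations between consecutive block-encoding calls become isometries, and success is a projection. Let $\zeta$ be the projected final vector of the original algorithm, so that $\|\zeta\|^2\ge2/3$.

Write $O=O_0+E$ and expand $\zeta=\sum_I\zeta_I$, where $I$ is the set of calls at which $E$ is selected. Then $\|\zeta_I\|\le\eta^{|I|}$. With $k=6\lceil\eta N_B\rceil$,

$$\sum_{j>k}\binom{N_B}j\eta^j\le\sum_{j>k}\Big(\frac{3\eta N_B}{j}\Big)^j\le2^{-k}\le\frac14 .$$

Hence $\|\sum_{|I|\le k}\zeta_I\|\ge1/2$.

Next expand each $E$ in Pauli operators. The squared moduli of its coefficients sum to at most $\eta^2$. In the modified algorithm, a specified assignment of Pauli operators to the calls in $I$, with $O_0$ elsewhere, has probability $(1+\eta)^{-N_B}(\eta4^{-q})^{|I|}$. The Cauchy-Schwarz inequality with these probabilities as weights gives

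$$\frac14\le p'\sum_{|I|\le k}\eta^{2|I|}(1+\eta)^{N_B}\Big(\frac{4^q}{\eta}\Big)^{|I|}\le p'\,4^{qk}(1+\eta)^{2N_B}.$$

Now replace each QRAM access by a uniformly random Pauli operator. The Pauli coefficients of a $q$-qubit unitary $U$ form a unit vector. Therefore $U\varsigma U^\dagger\preceq\sum_PP\varsigma P$ for every state $\varsigma$, including states entangled with other registers, where $P$ runs over the $4^q$ Pauli operators. Each replacement thus divides the success probability by at most $4^q$.

The remaining quantum operations are determined by the classical data held by the algorithm. Their measurement outcomes can be sampled classically without any call. □

## A Lower Bound for QIPMs over Symmetric Cones

The tree problem is now embedded in an arbitrary symmetric cone. Its signal $a(t)$ prescribes the first $K$ coordinates of vectors that the barrier forces close to the nullspaces of $G_1,\dots,G_N$. Tracking the path then amounts to solving the null vector problem.

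Throughout this section, $\theta\ge1$, $\tau\ge1$, and $\rho=r/\theta$. It is assumed that

$$\rho\ge C_0,\qquad\tau\sqrt\rho\le n/C_0,\qquad\kappa\ge C_0\,\theta\tau\log^{12}\rho.\tag{13}$$

The constant $C_0$ is chosen last and is sufficiently large.

### The Hard Instances

Let $h$ be the largest integer for which $D=\lceil C_2\theta h^2\rceil$ satisfies $Dr_0\le r/4$. Take $K$ and $S$ from Lemma 4, and set

$$T=\lfloor\tau\sqrt\rho\rfloor,\qquad d=3200(T+K),\qquad N=\lfloor n/(5d)\rfloor,\qquad\ell=d/K.$$

By (6), $h^44^h=\Theta(\rho)$. Together with (13), this gives $N\ge1$ and

$$h=\Theta(\log\rho),\quad K=\Theta\Big(\frac{\sqrt\rho}{h^4}\Big),\quad\ell=\Theta(\tau h^4),\quad NK^2=\Theta\Big(\frac{n\sqrt\rho}{\tau h^8}\Big).\tag{14}$$

Three scale factors are needed:

$$\alpha=\frac1{12C_1h^3\sqrt\ell},\qquad\beta=C_3\,\theta h\sqrt\ell,\qquad\Lambda=\frac{\alpha\kappa}{C_4h^4}.$$

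The constants $C_2,C_3,C_4$ are fixed in the proofs below, independently of $C_0$. By (14),

$$\frac\beta\Lambda=\Theta\Big(\frac{\theta\tau\log^{12}\rho}{\kappa}\Big),\tag{15}$$

so (13) ensures that $\Lambda\ge4\beta$.

Choose a Jordan frame and a set $I$ of $Dr_0$ of its indices. Let $\mathcal J_1\cong\mathbb R^{Dr_0}$ be the span of the corresponding idempotents. Let $\mathcal J_2$ be the sum of the Peirce spaces $\mathcal J_{ij}$ with $i,j\notin I$, and let $e_2$ be its identity. A uniformly random $I$ avoids any given pair of indices with probability at least $1/2$. Hence $I$ can be chosen so that $\dim\mathcal J_2\ge n/2$.

Since $2Nd\le2n/5\le n/2-1$, the traceless part of $\mathcal J_2$ contains mutually orthogonal subspaces

$$\mathcal V_1\cong(\mathbb R^{d-K})^N,\qquad\mathcal V_2\cong(\mathbb R^{d-4K})^N,\qquad\mathcal V_3\cong\mathbb R,$$

where all identifications are isometric. Complete the orthogonal decomposition as $\mathcal J=\mathcal J_1\oplus\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3\oplus\mathcal V_4$. Note that $e_2\in\mathcal V_4$.

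The slack vectors of (5), repeated $D$ times, range over an affine subspace of $\mathcal J_1$. Write its points as $\bar s+Ry_0$, where $\bar s$ consists of $D$ copies of $\hat s(1)$ and $R$ has orthonormal columns. Each $y_0$ determines a tree slack vector $\hat s[y_0]$ and a leaf vector $u$. The map

$$y_0\mapsto a[y_0]:=S(u-u(1))$$

is linear and has norm at most $1$, because the numbers $2+u_j$ are among the slacks.

The dual variable is $y=(y_0,y_1,\dots,y_N,y_*)$, with $y_1,\dots,y_N\in\mathbb R^{d-K}$ and $y_*\in\mathbb R$. Given $G_1,\dots,G_N\in\mathbb R^{(d-4K)\times d}$, define

$$z_i(y)=\begin{pmatrix}a[y_0]/\sqrt N\\ y_i\end{pmatrix},\qquad F(y)=\frac\beta{\sqrt d}\big(G_1z_1(y),\dots,G_Nz_N(y)\big),$$

$$\omega(y)=\big(\alpha(y_1,\dots,y_N),\ F(y),\ \Lambda y_*\big)\in\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3 .$$

The problem data are

$$c=\bar s+e_2,\qquad -A^\top y=Ry_0+\omega(y),\qquad b=Ac^{-1}.\tag{16}$$

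To define the nullspace basis, write $F(y)=F_0y_0+F_1(y_1,\dots,y_N)$. Let the columns of $R_\perp$ complete those of $R$ to an orthonormal basis of $\mathcal J_1$. For $\zeta_1\in\mathcal V_2$ and $\zeta_2\in\mathcal V_4$, set

$$B(\zeta_0,\zeta_1,\zeta_2)=\big(R_\perp\zeta_0-\alpha RF_0^\top\zeta_1,\ -F_1^\top\zeta_1,\ \alpha\zeta_1,\ 0,\ \Lambda\zeta_2\big).\tag{17}$$

Substitution gives $AB=0$. Both $A^\top$ and $B$ are injective, and the dimensions of their domains sum to $n$. Thus $B$ is a basis of $\operatorname{Null}(A)$.

The starting point $(c^{-1},0,c)$ is central with $\mu=1$. Since $c^{-1}$ has no component in $\mathcal V_2$, neither this point nor $b$ and $c$ depend on the $G_i$. A product with $A$, $A^\top$, $B$, or $B^\top$ can be evaluated using one product with $G_i$ or $G_i^\top$ for each $i$.

**Lemma 8** *Suppose that all $G_i$ are good, $t\in[1,2]$, and $y$ is $\theta'$-centered at $1/t$. Then*

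$$D\,\Psi\big(\hat s[y_0]/\hat s(t)\big)+\Psi\big(e_2+\omega(y)\big)\le\theta'+\tfrac14,\tag{18}$$

*where the second term is evaluated in $\mathcal J_2$.*

***Proof*** By stationarity, $t$ times the objective of (5) equals $\langle1/\hat s(t),\hat s[y_0]\rangle$ up to a constant. Since $\omega(y)$ is traceless, $-b^\top y=\langle1/\bar s,Ry_0\rangle$. The case $t=1$ shows that this is $D$ times the objective of (5), again up to a constant. Also, $-\log\det(e_2+\omega(y))=\Psi(e_2+\omega(y))$. Hence $f_t(y)$ differs from the left side of (18) by a constant.

It remains to exhibit a point at which that left side is at most $1/4$. Take $\hat s[y_0]=\hat s(t)$ and $y_*=0$. Since $G_i$ is good, $y_i$ can be chosen with $G_iz_i=0$ and $\|y_i\|\le6\sqrt{\ell/N}\,\|a(t)\|$. By Lemma 4,

$$\|\omega(y)\|_F\le6\alpha\sqrt\ell\,C_1h^3=\tfrac12 .$$

This point is strictly feasible, and Lemma 1(a) gives the claim. □

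### Conditioning of the Orthogonal Subspace System

**Proposition 1** *If all $G_i$ are good, then the instance (16)–(17) belongs to $\mathcal I(\mathcal K,\kappa)$, and $\|A\|=\|B\|=\Lambda$.*

***Proof*** Goodness gives $\|F\|\le3\beta$. Since $\alpha\le1\le\beta$ and $\Lambda\ge4\beta$, formulas (16) and (17) show that all singular values of $A$ and $B$ lie in $[\alpha,\Lambda]$. The value $\Lambda$ is attained in the directions $y_*$ and $\zeta_2$. Both condition numbers are thus at most $\Lambda/\alpha\le\kappa$.

Let $(x,y,s)\in\mathcal N_F(1/2)$ have $\mu=\mu(x,s)\in[1/2,1]$. By Lemma 2, $y$ is $1/4$-centered at $\mu$. Lemmas 8, 1(c), and 3 then place the eigenvalues of $s$ in $[1/(20h^2),75]$.

The element $v^2$, with $v$ as in (4), has the same spectrum as $Q_{x^{1/2}}s$. Hence the eigenvalues of $v$ and of $L(v)$ lie in $[1/2,5/4]$. From $s=Q_pv$ it follows that $p^2/2\preceq s\preceq5p^2/4$. The eigenvalues of $p^2$, and therefore those of $Q_p$, lie in $[1/(25h^2),150]$.

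The two blocks in (4) have orthogonal ranges. The singular values of $M(x,s)$ consequently lie in $[\alpha/(Ch^2),Ch^2\Lambda]$. For a suitable $C_4$, its condition number is at most $C_4h^4\Lambda/\alpha=\kappa$. □

**Proposition 2** *For the instances with all $G_i$ good, the block-encodings can be chosen so that the oracle hypothesis of Lemma 7 holds with $\eta=3\beta/\Lambda$.*

***Proof*** Pad matrices with zeros to be square of order $2^{\lceil\log_2n\rceil}$. For $\|X\|\le1/2$, use the block-encoding

$$U(X)=\begin{pmatrix}X&(I-XX^\top)^{1/2}\\(I-X^\top X)^{1/2}&-X^\top\end{pmatrix}.$$

If also $\|X_0\|\le1/2$, then $\|XX^\top-X_0X_0^\top\|\le\|X-X_0\|$, and likewise for the transposes. The power series of the square root then gives $\|U(X)-U(X_0)\|\le2\|X-X_0\|$.

Let $O$ be the direct sum of $U(A/2\Lambda)$, $U(B/2\Lambda)$, their inverses, and identity blocks, selected by three further qubits. Let $O_0$ be the same operator when all $G_i$ are zero. Setting the $G_i$ to zero changes each of $A$ and $B$ by at most $\|F\|\le3\beta$ and leaves their norms equal to $\Lambda$. Hence $\|O-O_0\|\le3\beta/\Lambda$. □

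### Query Complexity Analysis

**Proposition 3** *Suppose that all $G_i$ are good and that $y^{(j)}$ is $\theta$-centered at $1/t_j$ for $j=1,\dots,H$. A solution of the null vector problem can be computed from $y^{(1)},\dots,y^{(H)}$ without access to the $G_i$.*

***Proof*** The right side of (18) is at most $2\theta$, and $D\ge\theta\ge1$. Lemma 1(b) gives

$$\|F(y^{(j)})\|\le\|\omega(y^{(j)})\|_F\le6\theta,\qquad\big\|\hat s[y_0^{(j)}]/\hat s(t_j)-\mathbf 1\big\|\le6\sqrt{\theta/D}.\tag{19}$$

The central slacks of the form $2+u_\nu$ are at most $4$, so $\|a[y_0^{(j)}]-a(t_j)\|\le24\sqrt{\theta/D}$.

Let $X$ be the known matrix with columns $a[y_0^{(j)}]$, and let $E$ have the columns $a(t_j)-a[y_0^{(j)}]$. Since $H/K=\mathcal O(h^2)$, a sufficiently large $C_2$ gives

$$\sigma_{K/2+1}(E)\le\frac{\|E\|_F}{\sqrt{K/2}}\le24\sqrt{\frac{2\theta H}{DK}}\le\frac14 .$$

By Weyl's inequality and Lemma 4,

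$$\sigma_{K/2}(X)\ge\sigma_K(X+E)-\sigma_{K/2+1}(E)\ge\tfrac14 .$$

A singular value decomposition of $X$ therefore provides $W\in\mathbb R^{H\times K/2}$ with $\|W\|\le4$ such that $V=XW$ has orthonormal columns. Define

$$Z_i=\sqrt N\,\big[\,z_i(y^{(1)})\ \cdots\ z_i(y^{(H)})\,\big]\,W.$$

The first $K$ rows of each $Z_i$ equal $V$. By (19),

$$\sum_i\|G_iZ_i\|_F^2\le\frac{16Nd}{\beta^2}\sum_j\|F(y^{(j)})\|^2\le\frac{576\,\theta^2NHd}{\beta^2}=\frac{576\,H}{C_3^2h^2K}\,NK^2 .$$

For a sufficiently large $C_3$, this is at most $NK^2/8$. □

The main result can now be stated.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $\mathcal K$ be a symmetric cone of rank $r$ and dimension $n$. Let $\theta,\tau\ge1$ and $\rho=r/\theta$, and suppose that*

$$\rho\ge C_0,\qquad\tau\sqrt\rho\le n/C_0,\qquad\kappa\ge C_0\,\theta\tau\log^{12}\rho .$$

*If a hybrid algorithm with $N_C\le\tau\sqrt\rho$ $\theta$-tracks the central path on every instance in $\mathcal I(\mathcal K,\kappa)$, then*

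$$q\left(N_R+\left\lceil\frac{\theta\tau\log^{12}\rho}{\kappa}\,N_B\right\rceil\right)\ \ge\ \frac{n\sqrt\rho}{C_0\,\tau\log^8\rho}.\tag{20}$$

***Proof*** By Proposition 1, the algorithm succeeds on the instance (16)–(17) whenever all $G_i$ are good. On these instances, the information it receives at the start does not depend on the $G_i$.

Supply the block-encodings of Proposition 2, apply Lemma 7, and process the output as in Proposition 3. The result is a classical algorithm for the null vector problem that makes at most $T$ products with each $G_i$ or its transpose.

Run it on independent Gaussian matrices. By Lemma 6, all of them are good with probability at least $2^{-N}$. Lemma 5 therefore gives

$$2^{-N}\cdot\tfrac14\exp\big(-Cq(N_R+\lceil\eta N_B\rceil)\big)\le\exp(-NK^2/64),\qquad\eta=3\beta/\Lambda .$$

When $C_0$ is large, so is $K$, and it follows that $Cq(N_R+\lceil\eta N_B\rceil)\ge NK^2/128$. Substituting (14) and (15) proves (20). □

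**Corollary 1** *Fix $\theta\ge1$ and $k\ge2$. Let $\mathcal K$ be any symmetric cone of sufficiently large rank, and let $\kappa\ge\log^{k+13}n$. Consider a hybrid algorithm that $\theta$-tracks the central path on $\mathcal I(\mathcal K,\kappa)$ with $N_C\le\sqrt r\log^kn$ and $q\le\log^kn$.*

*(a) If $N_R=0$, then $N_B=\widetilde\Omega(\sqrt r\,n\,\kappa)$.*

*(b) In every case, $N_R+N_B=\widetilde\Omega(\sqrt r\,n)$.*

*The rank threshold and the hidden factors depend on $\theta$ and $k$.*

***Proof*** Take $\tau=\sqrt\theta\log^kn$. Since $r\le n$, the conditions of Theorem 1 hold for large $r$. The right side of (20), divided by $q$, is $\widetilde\Omega(\sqrt r\,n)$ and is at least $2$. Removing the ceiling thus costs at most a factor of two, which gives (a). The coefficient of $N_B$ in (20) is at most $1$, which gives (b). □

**Corollary 2** *Fix $\theta\ge1$. Let $\mathcal K$ have sufficiently large rank, and let $\kappa\ge C_0\theta\log^{12}r$. A classical randomized algorithm that $\theta$-tracks the central path on $\mathcal I(\mathcal K,\kappa)$ using only matrix-vector products needs*

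$$\Omega\Big(\min\Big\{\frac{\sqrt r\,\kappa}{\log^{12}r},\ n\Big\}\Big)$$

*products, with a constant depending on $\theta$.*

***Proof*** Let $\tau\ge1$ be the largest value allowed by (13). With $N_R=N_B=0$, inequality (20) is false. Hence $N_C>\tau\sqrt\rho$. □

Up to logarithmic factors, the two terms in Corollary 2 are the costs of two elementary strategies. One runs conjugate gradients on the normal equations of each Newton system separately. The other reads all of $A$.

Theorem 1 also applies beyond the Frobenius neighborhood. Fix $2<p<\infty$, and suppose that a method follows a continuous feasible curve on which the eigenvalues of $Q_{x^{1/2}}s/\mu-e$ have $\ell_p$-norm at most $1/2$. By Lemma 2 and Hölder's inequality, it tracks the path with $\theta=r^{1-2/p}$. Inequality (20) then holds with $\sqrt\rho=r^{1/p}$, subject to (13).

## Conclusion

For algorithms that track the central path with block-encodings and $\widetilde{\mathcal O}(\sqrt r)$ classical products, the costs of iterating, reading out a vector, and inverting an ill-conditioned matrix multiply. In this model, and for $\kappa$ between a polylogarithmic threshold and a fixed power of $n$, the bound (1) can be improved by at most logarithmic factors. This holds for every symmetric cone of large rank, already for a single halving of the duality gap.

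The restrictions indicate where an improvement could come from. First, tracking is essential to the argument. Since $a(2)=0$, the central point of the hard instances at $\mu=1/2$ does not depend on the hidden matrices, and an algorithm allowed to jump there would need no calls.

Second, the factor $\kappa$ in Corollary 1(a) comes from the normalization of the block-encodings, relative to which the hidden data are small. It is a black-box statement. For an arbitrary data structure, which could simply store $\mathcal O(\sqrt r)$ central points, only the bound in Corollary 1(b) is claimed.

Third, some limit on classical products is necessary, since $m$ of them reveal $A$. For fixed $\theta$, the block-encoding bound in (20) decays like $\tau^{-2}$ as the budget $\tau\sqrt r$ grows. Whether this rate is sharp for $\tau$ between polylogarithmic values and $\kappa$ remains open.
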